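# Cycles Determine the Unavoidable Bias of I.I.D. Gossip Diffusion under Unknown Link Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morral, Bianchi and Fort showed that adaptation-diffusion algorithms have the correct limit points when the gossip matrices are doubly stochastic in expectation. We determine how much of this guarantee can be kept when the delivery probability of each link is only known to lie in $[1/r,1]$. We consider positive, smooth, strongly convex costs and i.i.d. row-stochastic protocols with constant step-size gains, in which a receiver keeps the weight of any lost message.

Let $\Delta$ be the diameter of the network when two agents on a common directed cycle are at distance one. On every strongly connected network of $N$ agents, every such protocol has worst-case approximation ratio at least $r^{\Delta}$, and some broadcast protocol achieves $r^{\Delta+O(\log N)}$. The logarithmic term is necessary. We also characterize exactly the reweightings of the objective that no such protocol can prevent. High connectivity does not stop the optimal exponent from being linear in $N$, and approximating this exponent within $N^{1-\eta}$ is NP-hard. The upper bounds use widely separated weights and concern the limit only, not the time needed to reach it.

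## I. Introduction

In adaptation-diffusion algorithms, $N$ agents minimize a sum $F=\sum_i f_i$ of private costs by alternating gradient steps with local averaging. We study these algorithms when messages may be lost. Agent $i$ holds an estimate $\theta_{n,i}\in\mathbb R^p$ and updates it as follows.

`[Local step]` With step size $\gamma_n$, gain $s_i>0$ and gradient noise $\xi_{n,i}$,
$$\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_ns_i\big(-\nabla f_i(\theta_{n-1,i})+\xi_{n,i}\big).\tag{1}$$

`[Gossip step]` With a random row-stochastic matrix $W_n=[w_n(i,j)]$,
$$\theta_{n,i}=\tilde\theta_{n,i}+\sum_{j\ne i}b_n(i,j)\,w_n(i,j)\,(\tilde\theta_{n,j}-\tilde\theta_{n,i}).\tag{2}$$
Here $b_n(i,j)$ is $1$ if the link from $j$ to $i$ works and $0$ otherwise. The weight of a lost message thus stays with the receiver, a rule studied in [2].

**Double stochasticity in expectation.** Without losses, Morral, Bianchi and Fort [1] prove that the limit points are critical points of $\sum_i v_is_if_i$, where $v$ is the left Perron vector of $\mathbb E W_1$. They give two ways to recover $F$: make $\mathbb E W_1$ doubly stochastic, as in broadcast gossip [3], or take $s_i=1/v_i$. The accuracy bounds of Frasca and Hendrickx [4] for large networks also require a balanced mean matrix.

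Unequal loss rates change that matrix and create a bias (see, e.g., [5]). Exactness can be restored by enlarging the algorithm, for instance with order $N$ further numbers per message [6]. Our interest is in what (1)–(2) itself can achieve.

**Perturbation of Perron vectors.** By O'Cinneide's theorem [7], changing the off-diagonal entries of a stochastic matrix by factors at most $r$ changes each stationary probability by a factor at most $r^N$. Finer bounds for a given chain appear in [8], [9]. Kirkland [10] relates the digraph of a chain to its conditioning under additive perturbations.

These are the closest results we know. They do not answer the following design questions. How small can the worst-case bias be made by choosing the protocol? Which property of the network decides this? Can the optimum be computed?

**Contributions.**

1. For i.i.d. protocols, we characterize the reweightings of the objective that losses can force on every protocol. Their logarithms in base $r$ are exactly the functions that vary by at most one on each directed cycle.
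2. On every strongly connected network, we construct one broadcast protocol that matches the resulting lower bound for all pairs of agents at once, up to an additive $O(\log N)$ in the exponent.
3. We show that this logarithm is necessary, that no fixed level of connectivity ensures robustness, and that the optimal exponent is hard to approximate.
4. We extend the lower bound on limit points to non-convex costs and to history-dependent protocols that are conditionally doubly stochastic in expectation. In this extension the loss rates may also depend on the past.

Sections II and III state the results. Sections IV and V contain the main proofs, and Section VI draws conclusions. The remaining proofs are in the appendices.

*Notations:* The network $G=(V,E)$ is a strongly connected digraph without loops, with $N\ge2$ vertices. An arc $(i,j)$ means that $i$ can hear $j$. Paths and cycles are directed and repeat no vertex, and two opposite arcs form a cycle. We write $\mathbb I_C$ for the indicator of the arcs of a cycle $C$, and otherwise identify $C$ with its vertex set. The history up to time $n$ is $\mathcal F_n$, the initial point is deterministic, and $r>1$ is fixed.

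## II. Distributed Optimization over Lossy Links

### A. Framework

**Assumption 1.**

1. Each $f_i$ is positive and strongly convex, with Lipschitz gradient.
2. $\mathbb E[\xi_n|\mathcal F_{n-1}]=0$, and $\mathbb E[|\xi_n|^2|\mathcal F_{n-1}]$ is bounded by a constant.
3. The steps are deterministic and positive, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

**Assumption 2.**

1. The matrices $W_n$ are i.i.d., non-negative and row-stochastic, with positive diagonal. Their off-diagonal entries vanish outside $E$, and their mean $[\bar w_{ij}]$ is irreducible.
2. The arrays $b_n$ are i.i.d., with $q_{ij}:=\mathbb E\,b_n(i,j)\in[1/r,1]$.
3. $W_n$, $b_n$ and $(\mathcal F_{n-1},\xi_n)$ are mutually independent.

A *protocol* $\Pi$ consists of the law of $W_1$ and the gains $s_i$. It may depend on $G$ and $r$, but not on $q$. Fixed weights, pairwise gossip and broadcast gossip are all included.

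Let $v(q)$ be the stationary distribution of the stochastic matrix with off-diagonal entries $q_{ij}\bar w_{ij}$, and put
$$\omega_i(q):=s_iv_i(q).$$
We write $q=\mathbf 1$ for the lossless case. A protocol is *calibrated* if $\omega(\mathbf 1)$ is constant, as it is under both remedies of [1]. The *tilt* caused by $q$ is the vector $u_i=\omega_i(q)/\omega_i(\mathbf 1)$, taken up to a positive factor.

**Proposition 1.** *Under Assumptions 1 and 2, every $\theta_{n,i}$ converges almost surely to the minimizer $\theta(q)$ of $\sum_i\omega_i(q)f_i$. Moreover, over all costs satisfying Assumption 1,*
$$\sup_{f_1,\dots,f_N}\frac{F(\theta(q))}{\min F}=\max_{x,y\in V}\frac{\omega_x(q)}{\omega_y(q)}.$$

The first assertion is a strongly convex version of [1, Theorem 1]. Appendix A proves it directly, so that the spectral and stability hypotheses of [1] need not be checked for each $q$.

The worst-case approximation ratio of a protocol and the optimal exponent of a network are therefore
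$$\mathsf R(\Pi):=\sup_q\max_{x,y}\frac{\omega_x(q)}{\omega_y(q)},\qquad \chi_r(G):=\inf_\Pi\log_r\mathsf R(\Pi).$$

### B. Results

The *cycle distance* $d(x,y)$ is the least $m$ for which there are vertices $x=z_0,\dots,z_m=y$ such that $z_{k-1}$ and $z_k$ lie on a common cycle for each $k$. It is a finite metric, because every arc lies on a cycle. Let $\Delta$ be its diameter.

We call $\rho:V\to\mathbb R$ *cycle-Lipschitz* if $|\rho(x)-\rho(y)|\le d(x,y)$ for all $x,y$. Equivalently, $\rho$ varies by at most one on every cycle.

**Theorem 1.** *Under Assumption 2, the following are equivalent for $\rho:V\to\mathbb R$.*

1. *For every protocol on $G$, some $q\in[1/r,1]^E$ causes the tilt $r^\rho$.*
2. *The function $\rho$ is cycle-Lipschitz.*

*Moreover, for all $x,y\in V$,*
$$\inf_\Pi\,\sup_q\,\Big|\log_r\frac{\omega_x(q)}{\omega_y(q)}\Big|=d(x,y).\tag{3}$$

The protocols approaching (3) depend on the pair $x,y$. Our main result is that a single protocol is almost optimal for every pair. Set
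$$\Lambda:=24\log_2N+8.$$

**Theorem 2.** *For every strongly connected $G$ and every $r>1$, there is a broadcast protocol $\Pi_\star$ satisfying Assumption 2, with unit gains and doubly stochastic mean, such that*
$$\Big|\log_r\frac{\omega_x(q)}{\omega_y(q)}\Big|\le d(x,y)+\Lambda\qquad\text{for all }x,y\in V,\ q\in[1/r,1]^E.\tag{4}$$
*Consequently,*
$$\Delta\le\chi_r(G)\le\Delta+\Lambda.$$

The same protocol is nearly optimal on each instance of the quadratic problem simulated in [1]. Let $f_i(\theta)=1+\frac12(\theta-\alpha_i)^2$, and define
$$\operatorname{Bias}(\Pi,\alpha):=\sup_q\Big|\theta(q)-\frac1N\sum_i\alpha_i\Big|.$$

**Corollary 1.** *For every $\alpha\in[0,1]^N$ and every calibrated protocol $\Pi$, even one chosen with knowledge of $\alpha$,*
$$\operatorname{Bias}(\Pi_\star,\alpha)\le\operatorname{Bias}(\Pi,\alpha)+\tfrac14\Lambda\ln r.$$

### C. Robust and Fragile Networks

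***Scenario 1.*** *All links are bidirectional.*

For $x\ne y$, the distance $d(x,y)$ is then one plus the number of cut vertices separating $x$ from $y$. Consider a line of $501$ agents whose links each lose at most $1\%$ of their messages. Every protocol has $\mathsf R\ge0.99^{-500}>150$, even if its matrices $W_n$ are exactly doubly stochastic.

***Scenario 2.*** *Links may be one-way.*

Cut vertices no longer explain fragility. Recall that a digraph is *strongly $k$-connected* if it has more than $k$ vertices and stays strongly connected whenever fewer than $k$ are deleted.

**Theorem 3.** *For protocols satisfying Assumption 2, the following hold.*

1. *For every $k$, there are $c_k>0$ and arbitrarily large strongly $k$-connected networks, with degrees bounded in terms of $k$, such that $\chi_r(G)\ge c_kN$.*
2. *For fixed $r>1$ and $\eta\in(0,1)$, it is NP-hard to approximate $\chi_r(G)$ within a factor $N^{1-\eta}$ on strongly connected digraphs.*
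3. *There are arbitrarily large networks with $\Delta=2$ and $\chi_r(G)\ge\frac12\log_2N-1$.*

The proof is in Appendix B. The last item shows that $\Lambda$ has the optimal order.

## III. History-Dependent Protocols

The general setting of [1] lets the law of $W_n$ depend on the current estimates. This freedom does not remove the obstruction while the protocol remains balanced in expectation.

**Assumption 3.** The gains equal one. The matrix $W_n$ is non-negative and row-stochastic, with off-diagonal entries supported on $E$. Its conditional law given $\mathcal F_{n-1}$ is arbitrary, but has a doubly stochastic mean for every history. Given $\mathcal F_{n-1}$, the variables $W_n$, $b_n$ and $\xi_n$ are independent.

**Theorem 4.** *Let the $f_i$ be continuously differentiable, and let Assumptions 1-2), 1-3) and 3 hold. For every cycle-Lipschitz $\rho$, there are $\mathcal F_{n-1}$-measurable delivery probabilities $q_n\in[1/r,1]^E$ with the following property. Almost surely, if all agents converge to a common point, that point is critical for $\sum_ir^{\rho(i)}f_i$.*

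The proof is in Appendix C.

## IV. Analysis of the Limit Points

A *circulation* is a non-negative function on $E$ whose inflow and outflow agree at every vertex. Each protocol defines a circulation $c_{ij}=v_i(\mathbf 1)\bar w_{ij}$. By the stationarity equations and irreducibility, a positive vector $u$ is the tilt caused by $q$ if and only if
$$(u_i\,q_{ij}\,c_{ij})_{(i,j)\in E}\ \text{ is a circulation.}\tag{5}$$

Conversely, let $c$ be a circulation whose support is strongly connected and spans $V$. Wake a uniformly chosen agent $j$, and let each listener $i$ give its broadcast the weight $c_{ij}/(2\max c)$. Use unit gains. This protocol has a doubly stochastic mean and a circulation proportional to $c$. We call it the *broadcast protocol of $c$*.

### A. Tilting a Circulation

**Lemma 1.** *If $c$ is a circulation and $\rho$ is cycle-Lipschitz, there is $q\in[1/r,1]^E$ such that $(r^{\rho(i)}q_{ij}c_{ij})$ is a circulation. It can be chosen measurably in $c$.*

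*Proof.* We use the classical cycle decomposition. Go through the cycles of $G$ in a fixed order, and subtract from $c$ the largest multiple of each $\mathbb I_C$ that keeps it non-negative. The remainder is a circulation with acyclic support, so it is zero. Thus $c=\sum_C\lambda_C\mathbb I_C$, with $\lambda_C\ge0$ continuous in $c$.

Define the circulation
$$c':=\sum_C\lambda_C\,r^{\min_C\rho}\,\mathbb I_C.$$
If $C$ uses the arc $(i,j)$, then $\rho(i)-1\le\min_C\rho\le\rho(i)$. Hence $q_{ij}:=c'_{ij}/(r^{\rho(i)}c_{ij})$ lies in $[1/r,1]$ whenever $c_{ij}>0$. Put $q_{ij}=1$ on the other arcs. ∎

### B. Protocols Built from Ordered Cycles

Fix a root $o$ and put $C_0=\{o\}$. A list of cycles $C_1,\dots,C_L$ is *admissible* if it covers $V$ and each $C_m$ meets $C_0\cup\dots\cup C_{m-1}$.

For $i\ne o$, let $m(i)$ be the first index with $i\in C_{m(i)}$. Walk backwards from $i$ along this cycle until reaching a vertex of $C_0\cup\dots\cup C_{m(i)-1}$. That vertex is the *parent* $\pi(i)$. The parent map defines a tree $T$ rooted at $o$, whose distance we denote by $d_T$.

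We give the cycles widely separated weights, a device familiar from the theory of metastable Markov chains.

**Lemma 2.** *Let $0<\delta\le(4N^2r^N)^{-1}$, and let $c=\sum_{m=1}^L\delta^m\mathbb I_{C_m}$ for an admissible list. Under the broadcast protocol of $c$, every tilt satisfies*
$$u_x/u_y\le(1+4N^2r^N\delta)\,r^{d_T(x,y)}\qquad(x,y\in V).$$

*Proof.* Normalize $\max_iu_i=1$, and give the arc $(i,j)$ the value $u_iq_{ij}\in(0,1]$. For $i\in C_m$, let $e_m(i)$ be the value of the arc of $C_m$ leaving $i$, minus the value of the arc of $C_m$ entering $i$. By (5),
$$\sum_{m\ge1:\ i\in C_m}\delta^me_m(i)=0.$$
Since $|e_m(i)|\le1$, it follows that $|e_{m(i)}(i)|\le\delta/(1-\delta)\le2\delta$ for $i\ne o$.

On $C_{m(i)}$, all vertices after $\pi(i)$ and up to $i$ have first index $m(i)$. Summing over them gives
$$|u_iq'-u_{\pi(i)}q''|\le2N\delta$$
for some $q',q''\in[1/r,1]$. Therefore $u_i\le r(u_j+2N\delta)$ whenever $i$ and $j$ are adjacent in $T$. Iterating along $T$,
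$$u_x\le r^{d_T(x,y)}(u_y+2N^2\delta).\tag{6}$$
Taking $x$ with $u_x=1$ shows that $u_y\ge r^{-N}/2$ for all $y$. Now divide (6) by $u_y$. ∎

### C. Proof of Theorem 1

Lemma 1 and (5) show that 2) implies 1). Apply this to $\rho=\pm d(\cdot,y)$. For any protocol, $\log_r(\omega_x(q)/\omega_y(q))$ then takes both values
$$\log_r\frac{\omega_x(\mathbf 1)}{\omega_y(\mathbf 1)}\pm d(x,y).$$
This proves the lower bound in (3).

For the upper bound, take $o=y$. Start a list with $d(x,y)$ cycles linking $y$ to $x$. Complete it to an admissible list by repeatedly adding a cycle through an arc that leaves the covered set. With $m(o)=0$, each parent step lowers the first index, so $d_T(x,y)\le d(x,y)$.

Lemma 2, with $\delta\to0$, now proves (3). These protocols are calibrated, so any $\rho$ satisfying 1) has $|\rho(x)-\rho(y)|\le d(x,y)$. ∎

## V. One Protocol for All Pairs

By Lemma 2, it remains to prove a statement about digraphs.

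**Proposition 2.** *Every strongly connected digraph has an admissible list whose tree satisfies*
$$d_T(x,y)\le d(x,y)+24\log_2N+7\qquad(x,y\in V).$$

We join the root to each vertex by a shortest chain of cycles, and list these chains in random order. A line of ancestors then changes chain only $O(\log N)$ times. Two nearby lines of ancestors must merge quickly, since otherwise they would reveal a cycle that shortcuts the metric.

### A. Chains of Cycles

Fix any root $o$, and call $\ell(i):=d(o,i)$ the *level* of $i$. Levels on a cycle differ by at most one. For each integer $h\ge0$, the ball $\{\ell\le h\}$ induces a strongly connected subgraph, because it contains the cycles linking $o$ to each of its vertices.

**Lemma 3.** *For each $z\ne o$, there are cycles $C_1,\dots,C_{\ell(z)}$, the last containing $z$, with the following properties, where $C_0=\{o\}$.*

1. *All vertices of $C_k$ have level $k-1$ or $k$.*
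2. *$C_k\setminus C_{k-1}$ is a single segment of $C_k$, entered from a vertex $a_k\in C_{k-1}$ of level $k-1$.*

*Proof.* Take $o=z_0,\dots,z_{\ell(z)}=z$ realizing $d(o,z)$, so that $\ell(z_k)=k$. Let $C_1$ be a cycle through $o$ and $z_1$, with $a_1=o$.

Suppose that $C_{k-1}\ni z_{k-1}$ has been built. It does not contain $z_k$. On a cycle through $z_{k-1}$ and $z_k$, take the maximal segment that contains $z_k$ and avoids $C_{k-1}$. It is entered from some $a_k\in C_{k-1}$ and exits to some $a_k'\in C_{k-1}$. Close it by the possibly trivial path from $a_k'$ to $a_k$ along $C_{k-1}$.

The resulting cycle $C_k$ contains $z_k$ and meets $C_{k-1}$. This gives the assertions about levels. ∎

Fix one such *chain* for each $z\ne o$, and number the chains $t=1,\dots,N-1$ in an order to be chosen. List their cycles $C_{t,k}$ lexicographically. This list is admissible. Write $a_{t,k}$ for the entry vertices.

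For $i\ne o$, let $C_{t(i),k(i)}$ be the first cycle containing $i$, and put $t(o)=k(o)=0$. Then
$$\ell(i)\le k(i)\le\ell(i)+1.$$
Also $t(\pi(i))\le t(i)$ and $k(\pi(i))\le k(i)+1$. Call the step from $i$ to $\pi(i)$ a *jump* if $t(\pi(i))<t(i)$.

Suppose that the step is not a jump. Then $\pi(i)$ lies on an earlier cycle of the same chain. Non-consecutive cycles of a chain are disjoint by Lemma 3-1), so this cycle is $C_{t(i),k(i)-1}$. Lemma 3-2) then gives
$$\pi(i)=a_{t(i),k(i)},\qquad k(\pi(i))=\ell(\pi(i))=k(i)-1.\tag{7}$$

We count each vertex among its own ancestors. Let $J(x)$ be the number of jumps between $x$ and the root, and let $J=\max_xJ(x)$. A jump raises $k$ by at most one, and every other step lowers it by one. Hence every ancestor $z$ of $x$ satisfies
$$d_T(x,z)\le k(x)-k(z)+2J\le\ell(x)-\ell(z)+2J+1.\tag{8}$$

### B. Number of Jumps

The next proof uses the backward analysis of randomized incremental algorithms [11].

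**Lemma 4.** *Some order of the chains has $J\le2\log_2N$.*

*Proof.* Choose the order uniformly at random and fix $x$. Let $I_t$ indicate that some ancestor $i$ of $x$ has $t(i)=t$. Then $J(x)=\sum_{t=1}^{N-1}I_t$.

Condition on which chain occupies each position after $t$. This determines the union $U$ of the first $t$ chains and the parent of every vertex outside $U$. It therefore determines all $I_{t'}$ with $t'>t$, as well as the first ancestor $i$ of $x$ that lies in $U$.

The event $I_t=1$ requires $t(i)=t$. For this, exactly one of the $t$ remaining chains must contain $i$, and that chain must be placed last among them. The conditional probability is at most $1/t$. Successive conditioning gives
$$\mathbb E\,2^{J(x)}\le\prod_{t=1}^{N-1}\Big(1+\frac1t\Big)=N.$$
Summing over $x$, we get $\mathbb E\,2^J\le N^2$. ∎

### C. Merging of Ancestors

**Lemma 5.** *Let $h\ge2$, and let $x,y$ lie in the same strong component $K$ of the subgraph induced by $\{\ell\ge h\}$. If $x'$ is an ancestor of $x$ with $\ell(x')\le h-2$, then $t(x')\le t(y)$.*

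*Proof.* Suppose that $t(x')>t(y)$. Concatenating the cycle segments from parents to children gives a directed walk from $x'$ to $x$. All its vertices $i$ have $t(i)\ge t(x')$. Chain number $t(y)$ contains a path from $y$ to $o$, and all its vertices have $t(i)\le t(y)$. The walk and the path are therefore disjoint.

Let $B=\{\ell\le h-2\}$. From the walk, extract a path from $B$ to $K$ with no interior vertex in $B\cup K$. From the path, extract such a path from $K$ to $B$.

Both $B$ and $K$ are strongly connected, so we can join the endpoints by a path inside $B$ and a path inside $K$. The result is a cycle meeting both sets. Its levels differ by at least two, which is impossible. ∎

*Proof of Proposition 2.* Use the order given by Lemma 4. Fix $x\ne y$ and put
$$H:=\Big\lceil\frac{\ell(x)+\ell(y)-d(x,y)-1}{2}\Big\rceil.$$
Take $d(x,y)$ cycles linking $x$ to $y$. Each of their vertices $i$ satisfies $d(x,i)+d(i,y)\le d(x,y)+1$, and so $\ell(i)\ge H$ by the triangle inequality. For $0\le h\le H$, the vertices $x$ and $y$ thus lie in one strong component $K_h$ of $\{\ell\ge h\}$.

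Let $x_h$ and $y_h$ be the first ancestors of $x$ and $y$ at level $h$. They exist because a parent step changes the level by at most one. Every step before $x_h$ starts above level $h$, so it follows a cycle contained in $\{\ell\ge h\}$. Hence $x_h\in K_h$, and likewise $y_h\in K_h$.

For $2\le h\le H$, Lemma 5 gives
$$t(x_{h-2})\le t(y_h),\qquad t(y_{h-2})\le t(x_h).$$
Suppose that no jump occurs between $x_h$ and $x_{h-2}$, or between $y_h$ and $y_{h-2}$. The four indices above then have a common value $t$, and (7) yields
$$x_{h-2}=a_{t,h-1}=y_{h-2}.$$

If $H\ge4J+2$, consider the $2J+1$ values $h=H,H-2,\dots,H-4J$. The two lines of ancestors contain at most $2J$ jumps, and each jump affects at most one of these values. So $x$ and $y$ have a common ancestor of level at least $H-4J-2$. If $H<4J+2$, the root is such an ancestor.

Applying (8) to $x$ and to $y$,
$$d_T(x,y)\le\ell(x)+\ell(y)-2(H-4J-2)+4J+2\le d(x,y)+12J+7.$$
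Since $J\le2\log_2N$, the proposition follows. ∎

### D. Proofs of Theorem 2 and Corollary 1

Apply Lemma 2 to the list of Proposition 2, with $\delta$ so small that $1+4N^2r^N\delta\le r$. The resulting protocol is calibrated, so (4) holds. The bound $\chi_r(G)\ge\Delta$ follows from (3). This proves Theorem 2.

For the corollary, fix $q$ and let $\psi=\log_r\omega(q)$ under $\Pi_\star$. The function
$$\rho(x):=\min_y\{\psi(y)+d(x,y)\}$$
is cycle-Lipschitz, and (4) gives $0\le\psi-\rho\le\Lambda$.

For $\tau\in[0,1]$, let $g(\tau)$ be the mean of $\alpha$ under weights proportional to $r^{\rho+\tau(\psi-\rho)}$. Then $g(1)$ is the limit of $\Pi_\star$ under $q$. By Theorem 1, $g(0)$ is the limit of $\Pi$ under some other admissible delivery probabilities. Finally,
$$|g'(\tau)|=\ln r\,\big|\operatorname{Cov}_\tau(\alpha,\psi-\rho)\big|\le\tfrac14\Lambda\ln r,$$
because the two standard deviations are at most $1/2$ and $\Lambda/2$. Integrate over $\tau$ and take the supremum over $q$. ∎

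## VI. Concluding Remarks

1. **Double stochasticity in expectation requires precise knowledge of the links.** Under Assumptions 1 and 2, guaranteeing an approximation ratio of $2$ requires $\ln r\le(\ln2)/\Delta$. The guarantee is achievable once $\ln r\le(\ln2)/(\Delta+\Lambda)$.

2. **Broadcast protocols are nearly as robust as any other i.i.d. protocol.** Exactly doubly stochastic matrices and weighted step sizes can improve on the exponent of $\Pi_\star$ by at most $\Lambda$.

3. **The lower bounds rely on the form of the algorithm.** They do not cover receivers that learn and compensate their loss rates, renormalize over the messages received, or exchange auxiliary variables as in [6]. On networks with $\Delta\ln r\gg1$, some change to the algorithm is necessary.

4. **The speed of robust protocols is open.** The weights of $\Pi_\star$ can be exponentially small in a power of $N$. We do not know whether (4) can hold on every digraph with weights bounded below by an inverse polynomial in $N$.

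## Appendix A. Proof of Proposition 1

Write (2) as $\theta_n=A_n\tilde\theta_n$, where the stochastic matrix $A_n$ acts blockwise and has positive diagonal. Put $v=v(q)$ and $\|x\|^2=\sum_iv_i|x_i|^2$, and let $(x_\perp)_i=x_i-\sum_jv_jx_j$.

For each row of $A=A_n$, the variance identity gives
$$\Big|\sum_jA_{ij}x_j\Big|^2\le\sum_jA_{ij}|x_j|^2-\sum_jA_{ii}A_{ij}|x_i-x_j|^2.$$
Multiply by $v_i$, sum over $i$ and take expectations. We have $\mathbb E[A_{ii}A_{ij}]>0$ whenever $\bar w_{ij}>0$. By irreducibility, there is therefore $\kappa>0$ such that
$$\mathbb E\|Ax\|^2\le\|x\|^2-\kappa\|x_\perp\|^2\qquad\text{for all }x.\tag{9}$$

Let $x$ and $\tilde x$ be the errors of $\theta_{n-1}$ and $\tilde\theta_n$ relative to $\theta(q)$. Let $g_i=s_i\nabla f_i(\theta(q))$, so that $\sum_iv_ig_i=0$. By Assumption 1, there are $\mu,C>0$ such that
$$\mathbb E[\|\tilde x\|^2|\mathcal F_{n-1}]\le(1-\mu\gamma_n)\|x\|^2+2\gamma_n\|g\|\,\|x_\perp\|+C\gamma_n^2(1+\|x\|^2),$$
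$$\mathbb E[\|\tilde x_\perp\|^2|\mathcal F_{n-1}]\ge\tfrac12\|x_\perp\|^2-C\gamma_n^2(1+\|x\|^2).$$
Combine these with (9), using $2\gamma_n\|g\|\|x_\perp\|\le\frac\kappa2\|x_\perp\|^2+\frac2\kappa\gamma_n^2\|g\|^2$. The squared error $L_n$ of $\theta_n$ then satisfies
$$\mathbb E[L_n|\mathcal F_{n-1}]\le(1+C'\gamma_n^2)L_{n-1}-\mu\gamma_nL_{n-1}+C'\gamma_n^2.$$
By the Robbins–Siegmund theorem [12], almost surely $L_n$ converges and $\sum\gamma_nL_{n-1}<\infty$. Hence $L_n\to0$.

For the second assertion, let $\theta_\star$ minimize $F$. Since the costs are positive,
$$(\min_i\omega_i)\,F(\theta(q))\le\sum_i\omega_if_i(\theta(q))\le\sum_i\omega_if_i(\theta_\star)\le(\max_i\omega_i)\,F(\theta_\star).$$

Conversely, take $x\ne y$, a number $0<a<\omega_x/\omega_y$ and a unit vector $e$. Set $f_x=\sqrt{|\theta|^2+\epsilon}$, $f_y=a\sqrt{|\theta-e|^2+\epsilon}$ and all other costs to zero. Then add $\epsilon(1+|\theta|^2)$ to every cost, so that Assumption 1-1) holds.

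As $\epsilon\to0$, the weighted sum converges locally uniformly to $\omega_x|\theta|+a\omega_y|\theta-e|$, whose only minimizer is $0$. By convexity, $\theta(q)\to0$. Thus $F(\theta(q))\to a$, while $F(e)\to1$. ∎

## Appendix B. Proof of Theorem 3

### A. Connectivity and Hardness

We use two published results.

- For every $k$, some strongly $k$-connected digraph has two vertices that lie on no common cycle (Thomassen [13]).
- Deciding whether two given vertices of a digraph lie on a common cycle is NP-complete (Fortune, Hopcroft and Wyllie [14]).

Let $D'\ni y$ and $D''\ni x$ be disjoint digraphs. To *splice* them, add all arcs from in-neighbors of $y$ to out-neighbors of $x$, and all arcs from in-neighbors of $x$ to out-neighbors of $y$. Then delete $x$ and $y$.

Let $D$ be strongly $k$-connected, with $\nu$ vertices, two of which, $x$ and $y$, are non-adjacent. Take $M\ge2$ copies of $D$, and splice the $y$ of each copy with the $x$ of the next. The resulting network $G_M$ has $N=M(\nu-2)+2$ vertices, and its degrees are bounded in terms of $\nu$.

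**Lemma 6.** *The network $G_M$ is strongly $k$-connected. If $x$ and $y$ lie on a common cycle of $D$, then $\Delta\le2\nu$. Otherwise $\Delta\ge M-1$.*

*Proof.* First splice strongly connected digraphs $D'$ and $D''$ with at least two vertices each. In a walk of $D'$, any passage through $y$ can be replaced by a detour along a cycle of $D''$ through $x$, with $x$ removed. So $D'-y$ lies in one strong component of the splice, and so does $D''-x$. Arcs join these sets in both directions, and the splice is strongly connected.

Deleting vertices other than $x,y$ commutes with splicing. Splicing therefore preserves strong $k$-connectivity, and the first claim follows by induction.

Suppose that a cycle of $D$ contains $x$ and $y$. Its copies combine into one cycle $C$ of $G_M$. From any vertex, follow a path in its copy of $D$ until it first reaches $x$ or $y$. If that endpoint was deleted, redirect the last arc to a vertex of $C$ in the neighboring copy. Each vertex is thus within $\nu-1$ arcs of $C$, and $\Delta\le2\nu$.

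Suppose now that no cycle of $D$ contains both $x$ and $y$. A cycle of $G_M$ meeting copies $m-1$ and $m+1$ would cross copy $m$ in both directions along disjoint paths. Restoring $x$ and $y$ would turn those paths into a cycle of $D$ through both. Hence every cycle meets at most two consecutive copies, and $\Delta\ge M-1$. ∎

In a strongly connected digraph, adjacent vertices lie on a common cycle. Thomassen's two vertices are therefore non-adjacent. Lemma 6 and Theorem 2 give item 1).

In the decision problem, we may likewise assume that $D$ is strongly connected and that $x,y$ are non-adjacent. Indeed, we can restrict to the strong component of $x$, and the excluded cases are immediate.

Choose an integer $a$ with $(a+1)\eta>2$, and take $M=\nu^a$. By Lemma 6 and Theorem 2, $\chi_r(G_M)\le2\nu+\Lambda=O(\nu)$ on positive instances, and $\chi_r(G_M)\ge\nu^a-1$ on negative ones. Since $N^{1-\eta}\le\nu^{(a+1)(1-\eta)}=o(\nu^{a-1})$, an approximation within $N^{1-\eta}$ separates the two cases for large $\nu$. This proves item 2).

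### B. The Logarithmic Term

Take a complete binary tree of depth $h\ge1$, with arcs directed away from the root $o$. Add an arc from every leaf to $o$. Then $N=2^{h+1}-1$ and $\Delta=2$.

The circulation of any protocol is positive on every arc, by irreducibility. Descend from $o$ to a leaf $x$, always choosing an arc that carries a fraction $\beta\le1/2$ of the outflow. Consider two loss patterns. The first has $q=1/r$ on the chosen arcs, and the second has $q=1/r$ on their siblings. All other links are lossless.

In the circulation (5), the fraction $\beta$ becomes, respectively,
$$\frac{\beta}{\beta+r(1-\beta)}\qquad\text{and}\qquad\frac{r\beta}{r\beta+1-\beta}.$$
The second is at least $r$ times the first, since $\beta\le1/2$. So the ratio of the flow through $x$ to the flow through $o$ changes by a factor at least $r^h$ between the two patterns.

The flow through $i$ is $u_i\sum_jq_{ij}c_{ij}$. The sum is the same in both patterns at $x$, and changes by a factor at most $r$ at $o$. Hence $\omega_x/\omega_o$ changes by a factor at least $r^{h-1}$. This forces $\mathsf R(\Pi)\ge r^{(h-1)/2}$, which proves item 3). ∎

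## Appendix C. Proof of Theorem 4

The off-diagonal part of $\mathbb E[W_n|\mathcal F_{n-1}]$ is a circulation. Choose $q_n$ by applying Lemma 1 to it, and put $u=r^\rho$. Then
$$Z_n:=\sum_iu_i(\theta_{n,i}-\tilde\theta_{n,i})$$
has conditional mean zero given $(\mathcal F_{n-1},\xi_n)$, and $|Z_n|\le C|\tilde\theta_n|$ for a constant $C$. The sum $S_n=\sum_iu_i\theta_{n,i}$ obeys
$$S_n-S_{n-1}=-\gamma_n\sum_iu_i\nabla f_i(\theta_{n-1,i})+\gamma_n\sum_iu_i\xi_{n,i}+Z_n.$$
The series $\sum\gamma_n\xi_n$ is an $L^2$-bounded martingale, so it converges almost surely.

Consider the event that all agents converge to a point where $\sum_iu_i\nabla f_i\ne0$. Almost surely on this event, $\tilde\theta_n$ is bounded, $S_n$ converges, and some coordinate of the accumulated gradient term tends to $+\infty$ or $-\infty$. The same coordinate of $\sum_{m\le n}Z_m$ must then tend to the opposite infinity.

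For each integer $R$, however, $\sum_{m\le n}Z_m\mathbb I\{|\tilde\theta_m|\le R\}$ is a martingale with bounded increments. Almost surely, each of its coordinates either converges to a finite limit, or has upper limit $+\infty$ and lower limit $-\infty$ [15, Theorem 4.3.1]. A union over $R$ shows that the event has probability zero. ∎
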